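# Constant Depth Circuits and the Decay Rate of the Fourier Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean function with a circuit of depth $d$ and size $M$ has little Fourier weight on large sets. The best previous bound on the weight at levels $t$ and above, due to Tal, is $O(2^{-t/(c\log M)^{d-1}})$, where $c$ is a large constant. We show that $c$ can be replaced by $1+o(1)$, for every fixed depth and all $t\le 2^{o(\sqrt{\log M})}$.

At every depth, the new exponent is within a factor $\log_2 3<1.59$ of the truth. For a single coefficient it is asymptotically exact. This determines the exponent of the best correlation with parity for all circuit sizes $n^{\omega(\log n)}$. It also lowers the degree needed to approximate and learn constant depth circuits by a factor exponential in the depth.

*Key Words and Phrases:* $AC^0$ circuits, correlation bounds, Fourier transform, learning, satisfiability coding lemma.

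## 1. Introduction

Linial, Mansour, and Nisan [9] showed that the Fourier transform of a small constant depth circuit is concentrated on small sets. For depth $d$ and size $M$, they bounded the sum of squares of the coefficients above level $t$ by $2M2^{-t^{1/d}/20}$. Boppana [2] and Håstad [4] sharpened their results. Impagliazzo, Matthews, and Paturi [6] and Håstad [5] later proved an exponential bound on each single coefficient, and Tal [14] extended it to the whole tail:

$$\sum_{|S|\ge t}\hat f(S)^2\le 2\cdot 2^{-t/(c\log M)^{d-1}}.$$

This is the best bound known to us. Analogues for formulas appear in [3, 12].

The constant $c$ comes from the switching lemma, which loses a constant factor at each layer of the circuit. Thus the true exponent has been known only up to a factor exponential in $d$. The recent top-down method of Korten [7] also leaves a constant that depends on the depth. In this paper we remove the loss. All logarithms are to base 2.

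**MAIN LEMMA.** *For every $d\ge2$ and $\varepsilon>0$ there is a $\delta>0$ such that the following holds. Let $f:\{0,1\}^n\to\{-1,1\}$ be computed by a circuit of depth $d$ and size $M\ge2$, and let $t$ be an integer with $1\le t\le 2^{\delta\sqrt{\log M}}$. Then*

$$\sum_{|S|\ge t}\hat f(S)^2\le 4\cdot 2^{-(1-\varepsilon)t/(\log M)^{d-1}},
\qquad
\max_{|S|=t}|\hat f(S)|\le 2\cdot 2^{-(1-\varepsilon)t/(\log M)^{d-1}}.$$

There is no condition on $n$. For large $M$, the range of $t$ includes every fixed power of $\log M$, and so all the levels used in quasi-polynomial learning. In most of this range the bounds are far smaller than $1/M$. They therefore cannot be reached by simply discarding the inputs on which some gate behaves atypically.

The proof rests on three ideas.

The first is to pass from layer to layer with the satisfiability coding lemma of Paturi, Pudlák, and Zane [11], which loses no constant factor. A switching lemma is still used, but its constants affect only the error terms.

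The second is that gates with long certificates can be handled by setting aside a small fraction of the variables. At depth two this is the idea of Schuler's width reduction [13]. We prove a version for all depths, using the double sample argument of Vapnik and Chervonenkis [15].

The third is an inclusion–exclusion expansion that turns certificates into Fourier bounds, again without loss. It resembles Lyubeznik's resolution of monomial ideals [10], and the signed expansions of CNFs due to OpenAI and Chukhin (see [8, Section 3]). Measuring Fourier tails by sums of derivatives follows Tal [14].

The Main Lemma has the following consequences.

1. The learning algorithm of [9] reaches error $\alpha$ with degree $(1+o(1))(\log M)^{d-1}\log(8/\alpha)$.
2. For fixed $0<a<1/(d-1)$, the best correlation with parity of a depth $d$ circuit of size $2^{n^a}$ is $2^{-(1+o(1))n^{1-a(d-1)}}$.
3. The degree needed to approximate these circuits in mean square is determined up to a factor $\log 3$, at every depth.

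Two questions remain open. For $t$ beyond the stated range we do not obtain the improved rate. We also do not know the best base in the tail bound, which lies between 2 and 3.

Section 2 fixes notation, and Section 3 proves the Main Lemma. Learning is treated in Section 4. The other consequences, and the examples showing near-optimality, are in Section 5.

## 2. Notation

**2.1. FOURIER TRANSFORM.** Inputs $x\in\{0,1\}^n$ are uniformly distributed. We write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, $\hat g(S)=E[g\chi_S]$, and $\|g\|_1=E|g|$. The point $x\oplus B$ is $x$ with the coordinates in $B$ flipped, and $x\oplus i=x\oplus\{i\}$. Define

$$\partial_Tg(x)=2^{-|T|}\sum_{B\subseteq T}(-1)^{|B|}g(x\oplus B)=\sum_{S\supseteq T}\hat g(S)\chi_S(x),
\qquad
\Delta_z(g)=\sum_T z^{|T|}\|\partial_Tg\|_1 .$$

If $g$ takes values in $\{0,1\}$, then $|\partial_Tg|\le1$, so $\sum_{S\supseteq T}\hat g(S)^2\le\|\partial_Tg\|_1$. Also $|\hat g(S)|\le\|\partial_Tg\|_1$ for $T\subseteq S$. Summing over $T$ gives, for $z>0$,

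$$\sum_S(1+z)^{|S|}\hat g(S)^2\le\Delta_z(g),
\qquad (1+z)^{|S|}|\hat g(S)|\le\Delta_z(g). \tag{1}$$

**2.2. $AC^0$ CIRCUITS.** Circuits have AND and OR gates of unbounded fanin, and their inputs are literals. Size is the number of gates. Stated sizes and depths are upper bounds.

A set $Z\subseteq\{0,1\}^n$ is *conjunctive* of depth $j$ and size $M$ if it is accepted by such a circuit with an AND gate on top. Every circuit computes $\pm(2\cdot1_Z-1)$ for a conjunctive $Z$ of the same depth and size. Translations and intersections of conjunctive sets are conjunctive of the same depth, and sizes add under intersection.

Let $Z$ have depth $j+1\ge2$. After merging AND gates, every input of the top gate is a literal or an OR gate. The set on which such an input is false is called a *piece*. The union of the pieces is the complement of $Z$. Each piece is conjunctive of depth $j$ and size $M$. One circuit of depth $j$ with $M+2n$ gates computes all the pieces.

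For $x\in Z$, coordinate $i$ is *sensitive* if $x\oplus i\notin Z$. The number of sensitive coordinates is $s_Z(x)$.

**2.3. SUBCUBES AND RANDOM RESTRICTIONS.** For a point or subcube $\kappa$, let $\kappa+A$ be the subcube obtained by freeing the coordinates in $A$. A *$p$-random* set $R$ contains each coordinate independently with probability $p$. For uniform $x$, the subcube $x+R$ is a random restriction with parameter $p$.

**2.4. PARAMETERS.** The depth $d\ge2$ is fixed. The asymptotic statements leading to the Main Lemma concern sequences of triples $(L,M,n)$ with

$$L\to\infty,\qquad \log M=(1+o(1))L,\qquad n\ge L^{d+1},\qquad \log n=o(\sqrt L). \tag{2}$$

Each is asserted for every such sequence, with error terms uniform over the circuits of size $M$. Inequalities are meant for large $L$. When working at a depth $j$, where $1\le j<d$, we put

$$\lambda=L^j,\quad D=\frac n\lambda,\quad K=\sqrt L,\quad p=\frac K\lambda,\quad m=pn=KD,\quad
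\ell=\left\lceil\frac{4\log(3M)}{\log L}\right\rceil .$$

Then $M+2n\le3M$, and

$$\ell=o(L),\qquad \log M=o(D),\qquad D\log n=o(m),\qquad m\log n=o(LD). \tag{3}$$

## 3. Main Lemma

Apart from standard tail inequalities, the only result we quote is Håstad's multi-switching lemma [5]. We use its form for circuits with many outputs, given by Bene Watts, Kothari, Schaeffer, and Tal [1] following Rossman.

**LEMMA 1 (MULTI-SWITCHING).** *For every $j\ge1$ there is a constant $c$ with the following property. Consider a circuit of depth $j$ with at most $N\ge2$ gates, any of which may be outputs. Let $\ell,h$ be positive integers, and apply a random restriction with parameter*

$$p_0=\frac1{cN^{1/\ell}(\log N)^{j-1}}.$$

*Except with probability $N^c2^{-h}$, there is a decision tree of depth at most $ch$ such that, at each of its leaves, every output has decision tree depth at most $\ell$.*

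Fix a conjunctive set $Z$ of depth $j+1$ and size $M$, and order its pieces. Apply Lemma 1 to the pieces, with $N=3M$, $h=\lceil2m\rceil$, and $\ell$ as in Section 2.4. Since $N^{1/\ell}\le L^{1/4}$, we have $p/p_0=O(L^{-1/4})$.

Independently of $x$, choose sets $R_0\supseteq R^+\supseteq R$ by successive independent thinning, so that they are $p_0$-random, $2p$-random, and $p$-random. For each setting of the variables outside $R_0$, fix a tree as in Lemma 1, or the empty tree if there is none. Let $Q_0$ be the set of variables queried on input $x$, and put

$$U^+=R^+\setminus Q_0,\qquad U=R\setminus Q_0,\qquad Q=R\cap Q_0 .$$

As $x$ varies, the subcubes $x+U$ partition the cube. We call them *cells*.

**COROLLARY 1.** *Fix $\beta>0$. Except with probability $2^{-m}$, we have $|Q|\le\beta m$, and every piece has decision tree depth at most $\ell$ on $x+U^+$.*

PROOF. Lemma 1 fails with probability at most $2^{-2m+o(m)}$. Otherwise $x+U^+$ lies in a leaf of the tree, and $|Q_0|\le ch$. The probability that more than $\beta m$ elements of $Q_0$ fall in $R$ is at most $2^{ch}(p/p_0)^{\beta m}=2^{-\omega(m)}$. □

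The statement that we carry from one depth to the next is the following.

> $H_j$: Every conjunctive set $Z$ of depth $j+1$ and size $M$ satisfies $E\big[1_Z(x)\,2^{s_Z(x)/L^j}\big]\le 2^{o(n/L^j)}$.

We first extend it from points to families of subcubes. Let $\kappa\subseteq Y$ be a subcube. Coordinate $k$ is *critical* for $(\kappa,Y)$ if $y\oplus k\notin Y$ for at least a $2^{-\ell}$ fraction of the points $y\in\kappa$.

**LEMMA 2.** *Assume $H_{j-1}$. For $1\le a\le r\le n$, fix a piece $Y_a$ and sets of coordinates $B_a,F_a$. Let $\kappa_a=(x\oplus B_a)+F_a$. Consider the event that $\kappa_a\subseteq Y_a$ for all $a$, and that at least $s$ coordinates are critical for some $(\kappa_a,Y_a)$. Its probability is at most $2^{-(s-o(n))/L^{j-1}}$.*

PROOF. For each $a$, sample $2^\ell\lceil\ln 2n\rceil$ independent uniform subsets $B$ of $F_a$. Let $Y$ be the set of $x$ such that $x\oplus B_a\oplus B\in Y_a$ for every $a$ and every $B$ sampled for $a$. This set is conjunctive of depth $j$ and size $2^{(1+o(1))L}$, so $H_{j-1}$ applies to it.

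Let $x$ belong to the event. Then $x\in Y$. A given critical coordinate fails to be sensitive for $Y$ at $x$ with probability at most $1/(2n)$ over the sample. Hence $s_Y(x)\ge s$ with probability at least $1/2$. The probability of the event is therefore at most $2\max_Y\Pr[x\in Y,\ s_Y(x)\ge s]$, and Markov's inequality gives the bound. □

We now define the certificates. Let $\kappa$ be a subcube contained in a piece, and let $Y$ be the first such piece. The *scan* of $\kappa$ through a set $W$ examines the coordinates $k\in W$ in increasing order. It frees $k$ if the current subcube stays inside $Y$, and otherwise *rejects* $k$. The set $C$ of rejected coordinates is the *certificate*. The *final cube* $\kappa+(W\setminus C)$ is contained in $Y$.

A *list* at $x$ inside $W$ is a sequence of one of two kinds:

- points $x\oplus i_1,\dots,x\oplus i_r$, with all $i_a\in W$;
- subcubes $x+A_1\subseteq\dots\subseteq x+A_r$, with $A_r\subseteq W$ and $|A_r|\le3D$.

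Each member is required to lie in some piece. The certificates of the list are defined in turn: $C_a$ comes from scanning the $a$th member through $W\setminus(C_1\cup\dots\cup C_{a-1})$.

Fix $0<\varepsilon<1/2$ and put $w=(1+\varepsilon)K$. A list is *wide* if all its certificates have more than $w$ elements. An outcome $(x,R_0,R^+,R)$ is *good* if every wide list at $x$ inside $U$, including the empty list, satisfies

$$|Q|+\sum_a|C_a|\le\varepsilon m .$$

**LEMMA 3.** *Assume $H_{j-1}$. The outcome is good except with probability $2^{-\Omega(m)}$, where the constant depends on $\varepsilon$.*

PROOF. Let $\eta=\varepsilon^2/16$. Choose $0<\beta\le\varepsilon/2$ so small that $(3e/\beta)^\beta\le e^{\eta^2/10}$. We may assume the conclusion of Corollary 1, and that $|R^+|\le3m$. We show that, except with probability $2^{-\Omega(m)}$, every list inside $U$ of length $r\le D$ satisfies

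$$\sum_a|C_a|\le Kr+4\eta m. \tag{4}$$

For each $x$, the number of lists of length at most $D$ is $n^{O(D)}=2^{o(m)}$. Given a list and its scans, let $\Gamma$ be the set of coordinates critical for at least one final cube, with respect to its piece.

*Step 1: $\Gamma$ is small.* Consider lists of length $r\le D$ inside any set $W$ with $|W|\le3m$. The final cubes have the form $(x\oplus B_a)+F_a$. The sets $B_a,F_a$ are determined by $W$, by the indices $i_a$ or sets $A_a$, and by the disjoint sets $C_a\subseteq W$. These data can be chosen in $n^{O(m)}=2^{o(LD)}$ ways. The pieces can be chosen in at most $(3M)^r=2^{rL+o(LD)}$ ways.

Apply Lemma 2 with $s=r\lambda+\eta n$, for which $s/L^{j-1}=rL+\eta LD$. By a union bound, except with probability $2^{-\eta LD+o(LD)}$ over $x$, all these lists satisfy

$$|\Gamma|\le r\lambda+\eta n. \tag{5}$$

*Step 2: $\Gamma$ meets $R^+\setminus R$ in about the expected number of places.* Condition only on $x$ and $R$, where $x$ satisfies (5) and $|R|\le3m$. Each coordinate outside $R$ lies in $R^+$ independently with probability $p/(1-p)$.

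Fix $Q'\subseteq R$ with $|Q'|\le\beta m$, and a list inside $R\setminus Q'$. This determines $\Gamma$. The mean of $|\Gamma\cap(R^+\setminus R)|$ is at most $Kr+\eta m+o(m)\le2m$. By the Chernoff bound,

$$|\Gamma\cap(R^+\setminus R)|\le Kr+3\eta m \tag{6}$$

except with probability $e^{-\eta^2m/5}$. There are at most $(3e/\beta)^{\beta m}2^{o(m)}$ choices of $Q'$ and the list. So (6) holds for all of them, and in particular for $Q'=Q$, except with probability $2^{-\Omega(m)}$.

*Step 3: comparing $R$ with $R^+\setminus R$.* Now condition instead on $x,R_0,R^+$, and fix a list. The set $U$ is obtained from $U^+$ by independent fair coins.

Run the $r$ scans simultaneously, going through $U^+$ in increasing order. A coordinate in $U$ is offered to scans $1,2,\dots$ until one rejects it. Call $k\in U^+$ a *test* if, when it is reached, freeing it would take at least one current cube out of its piece. Whether $k$ is a test is determined before its coin is tossed. The tests in $U$ are exactly the elements of $\bigcup_aC_a$.

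The number of tests in $U$ minus the number outside $U$ is thus a martingale with at most $3m$ steps, each of size at most 1. By Azuma's inequality its final value exceeds $\eta m$ with probability at most $e^{-\eta^2m/6}$. A union bound covers all $2^{o(m)}$ lists.

Suppose that the list is inside $U$, and let $k\notin U$ be a test because of scan $a$. Cubes only grow during a scan. Hence the final cube $\kappa_a$, flipped at $k$, contains a point outside its piece $Y_a$. This flipped cube lies in $x+U^+$, where $Y_a$ has decision tree depth at most $\ell$. So at least a $2^{-\ell}$ fraction of it lies outside $Y_a$, and $k\in\Gamma\cap(R^+\setminus R)$. Together with (6), this proves (4).

For a wide list of length $r\le D$, inequality (4) gives $\varepsilon Kr\le4\eta m$, that is, $r\le\varepsilon D/4$. Prefixes of wide lists are wide, so there are no longer wide lists. Finally, (4) gives $\sum_a|C_a|\le\varepsilon m/4+4\eta m\le\varepsilon m/2$, and $|Q|\le\varepsilon m/2$. □

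The coding argument of [11] now closes the induction.

**LEMMA 4.** *$H_j$ holds for $0\le j<d$.*

PROOF. A nonempty conjunctive set of depth 1 is a subcube. If its codimension is $s$, it has measure $2^{-s}$ and $s_Z=s$. This proves $H_0$. Let $j\ge1$ and assume $H_{j-1}$.

Give each $k\in R$ an independent uniform label $u_k\in[0,1]$. Call $i\in R$ *forced* at $x\in Z$ if $(x\oplus i)+\{k\in R:u_k<u_i\}$ is disjoint from $Z$. Let $\Phi$ be the number of forced coordinates. For fixed $R$ and $u$,

$$E_x[1_Z(x)2^{\Phi}]\le1. \tag{7}$$

To see this, order the coordinates with those outside $R$ first and the rest by decreasing label. Choose their values in this order, each uniformly among the values that extend to a point of $Z$. A forced coordinate has only one such value. Thus $x$ is produced with probability at least $2^{\Phi-n}$, and (7) follows.

Fix a good outcome with $x\in Z$, and write $s=s_Z(x)$. Suppose also that $R$ contains at least $ps-\varepsilon m$ sensitive coordinates. This fails with probability $2^{-\Omega(m)}$.

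Go through the sensitive $i\in U$, building a list and the union $V$ of its certificates. Append $x\oplus i$ whenever its scan through $U\setminus V$ rejects more than $w$ coordinates. The resulting list is wide, so $|Q\cup V|\le\varepsilon m$. At the end, every sensitive $i\in U$ has a set $C$ with $|C|\le w$ such that

$$(x\oplus i)+\big(U\setminus(V\cup C)\big)\quad\text{is disjoint from }Z.$$

Define $\theta$ by $(1-\theta)^{w+1}=\varepsilon$. With probability at least $\varepsilon^{\varepsilon m/(w+1)}$, all labels in $Q\cup V$ exceed $\theta$. Given this event, each sensitive $i\in U\setminus V$ is forced with probability at least

$$\int_0^\theta(1-v)^w\,dv=\frac{1-\varepsilon}{w+1}.$$

There are at least $ps-2\varepsilon m$ such coordinates. Jensen's inequality gives

$$\log E_u[2^\Phi]\ge\frac{(1-\varepsilon)(ps-2\varepsilon m)-\varepsilon m\log(1/\varepsilon)}{w+1}\ge\frac s\lambda-\gamma D,$$

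where $\gamma=5\varepsilon+\varepsilon\log(1/\varepsilon)$. Here we used $ps\le m$ and $K\le w+1\le(1+2\varepsilon)K$.

On the remaining outcomes we use $2^{s/\lambda}\le2^D$. By (7) and Lemma 3,

$$E[1_Z2^{s_Z/\lambda}]\le2^{\gamma D}+2^{D-\Omega(m)}.$$

Since $D=o(m)$ and $\varepsilon$ is arbitrary, $H_j$ follows. □

We turn to the Fourier transform. The next lemma lets us replace flipping coordinates by freeing them.

**LEMMA 5.** *Let $G$ be any real function on subcubes that agrees with $g$ on points, and put*

$$c_T(x)=\sum_{B\subseteq T}(-1)^{|T\setminus B|}G(x+B).$$

*Then $\|\partial_Tg\|_1\le E_x|c_T(x)|$.*

PROOF. For nonempty $B\subseteq T$, the function $x\mapsto G(x+B)$ does not depend on the coordinates in $B$, so $\partial_T$ annihilates it. Hence $\partial_Tc_T=(-1)^{|T|}\partial_Tg$. The operator $\partial_T$ does not increase $\|\cdot\|_1$. □

Note that $c_T(x)$ is the coefficient of $y_T=\prod_{k\in T}y_k$ in the multilinear polynomial whose value at the indicator vector of $B$ is $G(x+B)$.

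**LEMMA 6.** *Let $g=1_Z$, where $Z$ is conjunctive of depth $d$ and size $M$, and let $\lambda=L^{d-1}$. Under (2), for all $s\le n$, both $\sum_{|S|\ge s}\hat g(S)^2$ and $\max_{|S|\ge s}|\hat g(S)|$ are at most $2^{-(s-o(n))/\lambda}$.*

PROOF. Take $j=d-1$ and fix $0<\varepsilon<1/2$. Put $\zeta=(\ln2)/w$ and $z=p\zeta=(\ln2)/((1+\varepsilon)\lambda)$. We show that

$$\Delta_z(g)\le2^{2\varepsilon D}+o(1). \tag{8}$$

Since $(1+z)^s\ge2^{s/\lambda-\varepsilon D-o(D)}$ and $\varepsilon$ is arbitrary, the lemma then follows from (1).

As $zn\le D\ln2$, the sets with $|T|>3D$ contribute at most $\sum_{k>3D}(ezn/k)^k=o(1)$ to $\Delta_z(g)$.

Given $R_0,R^+,R$, let $G(\kappa)=1$ if $\kappa$ is contained in a single cell and is not contained in any piece. Let $G(\kappa)=0$ otherwise. On points $G$ agrees with $g$. Since $\Pr[T\subseteq R]=p^{|T|}$, Lemma 5 gives

$$\sum_{|T|\le3D}z^{|T|}\|\partial_Tg\|_1\le E[X],
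\qquad\text{where}\quad X=\sum_{T\subseteq R,\ |T|\le3D}\zeta^{|T|}|c_T(x)|.$$

Always $|c_T|\le2^{|T|}$. Thus $X\le(1+2\zeta)^{|R|}$, and $E[X^2]\le e^{m(4\zeta+4\zeta^2)}=2^{O(D)}$. By Lemmas 3 and 4 and the Cauchy–Schwarz inequality, the outcomes that are not good contribute $o(1)$ to $E[X]$. It remains to prove $X\le2^{2\varepsilon D}$ for a good outcome.

Define the *weight* of a multilinear polynomial $\sum_T a_Ty_T$ to be $\sum_T|a_T|\zeta^{|T|}$. Weight is subadditive, and it is multiplicative for polynomials in disjoint variables. The numbers $c_T(x)$, for $T\subseteq R$, are the coefficients of

$$\psi(y)\prod_{k\in Q}(1-y_k).$$

Here $\psi$ has variables indexed by $U$. Its value at the indicator of $B\subseteq U$ is 0 if $x+B$ is contained in a piece, and 1 otherwise.

For $A,V\subseteq U$, let $\psi_{A,V}$ be $\psi$ with the variables in $A$ set to 1 and those in $V\setminus A$ set to 0. We expand recursively, starting from $A=V=\varnothing$. If $x+A$ is contained in no piece, then $\psi_{A,V}=1$ and we stop. Otherwise scan $x+A$ through $U\setminus V$, obtaining a certificate $C$ disjoint from $A\cup V$. The polynomial $\psi_{A,V}$ vanishes when all variables in $C$ are 0. There are two cases.

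(a) If $|C|\le w$, we multiply by $1-\prod_{k\in C}(1-y_k)$, which does not change the function on Boolean inputs. This gives

$$\psi_{A,V}=\sum_{\varnothing\ne B\subseteq C}(-1)^{|B|+1}y_B\,\psi_{A\cup B,V}.$$

The multipliers have total weight $(1+\zeta)^{|C|}-1\le1$.

(b) If $|C|>w$, we branch on all the variables in $C$:

$$\psi_{A,V}=\sum_{\varnothing\ne B\subseteq C}y_B\prod_{k\in C\setminus B}(1-y_k)\;\psi_{A\cup B,V\cup C}.$$

The multipliers have total weight at most $(1+2\zeta)^{|C|}$.

The set $A$ grows at each step, so the recursion ends. A term $\psi_{A,V}$ always occurs multiplied by $y_A$. We therefore discard it once $|A|>3D$, without changing any coefficient counted in $X$.

Along any branch, the cubes $x+A$ at which case (b) is used form a wide list inside $U$. The union of its certificates is $V$. Since the outcome is good, $|V|\le v$ throughout, where $v=\varepsilon m-|Q|$. Induction from the leaves now shows that the retained part of $\psi_{A,V}$ has weight at most $(1+2\zeta)^{v-|V|}$. Hence

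$$X\le(1+\zeta)^{|Q|}(1+2\zeta)^v\le e^{2\zeta\varepsilon m}\le2^{2\varepsilon D},$$

which proves (8). □

The error term in Lemma 6 depends on $n$. We remove this dependence by two standard devices: taking products, and identifying variables at random.

**LEMMA 7 (MAIN LEMMA).** *For every $d\ge2$ and $\varepsilon>0$ there is a $\delta>0$ such that, if $f$ has a circuit of depth $d$ and size $M\ge2$, and $t$ is an integer with $1\le t\le2^{\delta\sqrt{\log M}}$, then*

$$\sum_{|S|\ge t}\hat f(S)^2\le4\cdot2^{-(1-\varepsilon)t/(\log M)^{d-1}},
\qquad
\max_{|S|=t}|\hat f(S)|\le2\cdot2^{-(1-\varepsilon)t/(\log M)^{d-1}}.$$

PROOF. Both bounds are trivial if $t=1$ or $\varepsilon\ge1$. If the lemma failed, there would therefore be a sequence of counterexamples with $M\to\infty$ and $\log t=o(\sqrt{\log M})$. We prove both bounds along any such sequence.

Put $L=\log M$, $\lambda=L^{d-1}$, and $h=\lceil L^{d+1}\rceil$. Write $f=\pm(2g-1)$, where $g$ is the indicator of a conjunctive set. Then $|\hat f(S)|=2|\hat g(S)|$ for nonempty $S$.

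Let $|S|=t$. By averaging, the variables outside $S$ can be fixed without decreasing $|\hat g(S)|$. The AND of $h$ disjoint copies of the resulting function has $ht$ variables and size $hM$, so (2) holds. Lemma 6, applied to its top coefficient, gives $|\hat g(S)|^h\le2^{-(1-o(1))ht/\lambda}$. This proves the second bound.

For the first, let $\omega=\sum_{|S|\ge t}\hat g(S)^2$. The AND $g_1$ of $h$ disjoint copies of $g$ has weight at least $\omega^h$ on levels $t_1=ht$ and above. Put $\gamma=\varepsilon/3$ and $n_1=\lceil t_1/\gamma\rceil$. Define $g_2$ on $n_1$ variables by substituting $x_i=y_{\pi(i)}\oplus b_i$ in $g_1$, where all the indices $\pi(i)$ and bits $b_i$ are independent and uniform.

The character $\chi_S$ becomes $\chi_S(b)\chi_{S'}$, where $S'$ is the set of indices hit an odd number of times by $S$. For $|S|\ge t_1$,

$$E|S'|=\frac{n_1}2\Big(1-\big(1-\tfrac2{n_1}\big)^{|S|}\Big)\ge t_1-\frac{t_1^2}{n_1}\ge(1-\gamma)t_1 .$$

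As $|S'|\le n_1$, we get $|S'|\ge(1-2\gamma)t_1$ with probability at least $\gamma t_1/n_1\ge\gamma^2/2$. Averaging over $b$ removes the cross terms in each squared coefficient of $g_2$. Thus some choice of $\pi$ and $b$ gives $g_2$ weight at least $(\gamma^2/2)\omega^h$ on levels $(1-2\gamma)t_1$ and above.

Lemma 6 applies to $g_2$, and $n_1=O(t_1)$. Hence

$$(\gamma^2/2)\,\omega^h\le2^{-(1-2\gamma-o(1))ht/\lambda}.$$

Since $ht/\lambda\to\infty$, we conclude that $\omega\le2^{-(1-\varepsilon)t/\lambda}$ for large $M$. □

## 4. Learning Constant Depth Circuits

The algorithm of [9] estimates all coefficients below some level $k$ from uniform examples. Its cost is governed by the number $N=\sum_{i<k}\binom ni$ of these coefficients, so $k$ is essentially the exponent of its running time. We keep the algorithm and its analysis, and lower $k$. Let $\alpha$ be the allowed error and $\beta$ the allowed failure probability.

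**4.1. LEARNING PHASE.** Draw $\lceil(4N/\alpha)\ln(2N/\beta)\rceil$ examples. For each $|S|<k$, let $a_S$ be the average of $f\chi_S$ over them.

**4.2. PREDICTION PHASE.** On input $x$, output the sign of $P(x)=\sum_{|S|<k}a_S\chi_S(x)$.

**THEOREM 1.** *Fix $d\ge2$. Let $M\to\infty$ and $0<\alpha<1$, with $\log\log(8/\alpha)=o(\sqrt{\log M})$. For a suitable*

$$k=(1+o(1))(\log M)^{d-1}\log(8/\alpha),$$

*the algorithm learns every circuit of depth $d$ and size $M$ to error $\alpha$, with probability at least $1-\beta$.*

PROOF. By the Main Lemma, the weight of $f$ on levels $k$ and above is at most $\alpha/2$. By Hoeffding's inequality, with probability at least $1-\beta$ all estimates satisfy $(a_S-\hat f(S))^2\le\alpha/(2N)$. Parseval's identity then gives $E(f-P)^2\le\alpha$. A wrong prediction at $x$ requires $|f(x)-P(x)|\ge1$. □

## 5. Further Corollaries

The lower bounds in this section come from one standard example. Parity of up to $b^{d-1}$ variables is computed by a tree of $d-1$ layers of parities of fanin $b$. Write these alternately as CNFs and DNFs and merge adjacent layers. The result has depth $d$, an AND gate on top, and $O(b^{d-2}2^b)$ gates.

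Consequently, if $h=M^{o(1)}$, the AND of $h$ such parities on disjoint blocks has depth $d$ and size $M$ for some $b=(1-o(1))\log M$. As a $\pm1$-valued function, it has coefficient $\pm2^{1-h}$ on every nonempty union of blocks.

**5.1. CORRELATION WITH PARITY.** The bounds of [5, 6] give the exponent of the best correlation up to a factor exponential in $d$. The Main Lemma gives it asymptotically.

**LEMMA 8.** *Fix $d\ge2$, and let $M\to\infty$ with $\log n=o(\sqrt{\log M})$. The largest correlation of a circuit of depth $d$ and size $M$ with the parity of $n$ bits lies between*

$$2^{-(1+o(1))n/(\log M)^{d-1}}\qquad\text{and}\qquad2\cdot2^{-(1-o(1))n/(\log M)^{d-1}}.$$

PROOF. The upper bound is the Main Lemma with $t=n$. For the lower bound, use the example with $h=\lceil n/b^{d-1}\rceil$ blocks covering all the variables. □

**5.2. APPROXIMATION BY POLYNOMIALS OF LOW DEGREE.** Let $k_d(M,\alpha)$ be the least $k$ such that every $f$ of depth $d$ and size $M$ has a polynomial $P$ of degree at most $k$ with $E(f-P)^2\le\alpha$.

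**LEMMA 9.** *Fix $d\ge2$. If $M\to\infty$, $\alpha\to0$, and $\log\log(1/\alpha)=o(\sqrt{\log M})$, then*

$$\frac1{\log3}-o(1)\ \le\ \frac{k_d(M,\alpha)}{(\log M)^{d-1}\log(1/\alpha)}\ \le\ 1+o(1).$$

PROOF. For the upper bound, truncate the Fourier expansion and apply the Main Lemma. For the lower bound, use the example with $4a$ full blocks. Its weight at level $3ab^{d-1}$ is

$$4^{1-4a}\binom{4a}{a}\ge\frac{4\cdot3^{-3a}}{4a+1}.$$

This exceeds $\alpha$ for a choice of $a$ with $3a=(1-o(1))\log(1/\alpha)/\log3$. □

In particular, the base 2 in the tail bound cannot be replaced by any number larger than 3.

**5.3. FORMULAS OF BOUNDED WIDTH.** For CNFs of bounded width, the expansion in Lemma 6 needs no error term and no restriction on the level.

**LEMMA 10.** *Let $g$ be the $\{0,1\}$-valued function of a CNF whose clauses have at most $w$ literals. Then*

$$\sum_S2^{|S|/w}\hat g(S)^2\le1,\qquad\text{and}\qquad|\hat g(S)|\le2^{-|S|/w}\ \text{ for every }S.$$

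PROOF. In Lemma 5, let $G(\kappa)=0$ if some clause is false throughout $\kappa$, and $G(\kappa)=1$ otherwise. Put $z=\zeta=2^{1/w}-1$. Expand as in case (a) of Lemma 6, taking for $C$ the variables of a clause that is false throughout $x+A$. At every step the multipliers have total weight at most $(1+z)^w-1=1$. Thus $\sum_Tz^{|T|}|c_T(x)|\le1$ for every $x$. Hence $\Delta_z(g)\le1$, and (1) applies. □

The second inequality is attained by an AND of disjoint parities of $w$ variables each.
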